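# WHAT OVERLAPPING FORECASTERS ARE WORTH: QUERY GRAPHS, LOCAL ERRORS, AND THE LOVÁSZ NUMBER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several experts who hold the same evidence should be worth more than one, but their errors may be dependent. Averaging cannot remove an error they share, and residual correction cannot pass on an error that only its author can see. We determine the value of overlap when local errors are adversarial and bounded relative to the ideal response. Suppose every expert knows the target and has arbitrary side information, and a graph specifies which experts may be asked about one another's reports. The minimax risk of linear queries, over all decoders, is exactly $1/(1+\vartheta)$, where $\vartheta$ is the Lovász number of the complementary graph weighted by the experts' signal-to-noise ratios. On the complete graph these ratios add, as if the errors were independent. The optimal protocol releases the target gradually. Restricting side information to independent primitives preserves the formula for all weights if and only if the graph is perfect. On perfect graphs, nonlinear queries to equally precise experts, each asked once, gain at most a precision-dependent factor. When signals have unknown owners, one protocol divides each signal's error by its number of owners, which is optimal up to a precision-dependent constant. Under a total query budget, linear overlap gives a root-exponential risk, which we also determine up to constants.

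## 1 INTRODUCTION

Five models forecast a river's level from the same rainfall record. Each also reads inputs that happen to be irrelevant, some of which other models read too. Every model could in principle give the ideal forecast, but each makes an error that depends on its own inputs. If these errors were independent, precision weighting would give the classical gain from combination (Bates & Granger, 1969). If they were identical, five forecasts would be worth one.

Frongillo et al. (2025) enlarge the aggregator's options by asking experts to predict targets that involve other experts' reports. Anonymous (2026) studies imperfect answers to these questions. In that paper's relative model, an error is a function of its author's information, and its energy is at most a fraction $\rho$ of the ideal response's energy. The paper finds the minimax risk when any signal may be private. With $K$ visits per expert, its guarantee is $\rho^K$ whether a signal has one owner or a thousand. Its full-information theorem does better, but requires all experts to observe exactly the same variables. This leaves a basic question: *when errors are local but otherwise arbitrary, how many independent experts is an overlapping crowd worth?*

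Earlier work on dependent errors takes the estimates as given. Covariance intersection guards against unknown correlation (Julier & Uhlmann, 1997), semidefinite fusion exploits constraints on it (Gao et al., 2016), and dependency graphs encode assumed independence (Janson, 2004). We assume no independence between errors. Our graph restricts the questions that may be asked. In networked learning, agents observe their parents' predictions, and sharp rates are known in terms of depth and feature coverage (Kearns et al., 2026; Bateni et al., 2026). Our experts never observe other reports, which enter only their targets.

The useful property of a local error is that a later expert can either predict it or make only errors orthogonal to it. Residual queries exploit the first case and averaging exploits the second. We exploit both at once, with three results.

1. **An exact value for every query graph.** For experts who know the target, a weighted Lovász number determines the minimax risk, for all precisions and visit limits. The protocol is explicit and the lower bound covers every measurable decoder.

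2. **The roles of independence and linearity.** Independent primitives give the same value for all weights exactly on perfect graphs. A fractional-coloring bound limits nonlinear questions.

3. **Gains from unknown overlap.** Without knowing who owns which signal, one can improve $\rho^K$ to order $\rho^K\sum_\ell \operatorname{Var}(X_\ell)/|T_\ell|$, where $T_\ell$ is the owner set of signal $X_\ell$. We prove a matching lower bound and also find the order of the risk under a total budget.

Three ingredients come from elsewhere. Adding an accumulated error to the next increment is the error-feedback device of compressed optimization (Stich et al., 2018). The Pythagorean step for local errors and the erasure of Gaussian tails appear in Anonymous (2026); the latter is a form of successive refinement (Equitz & Cover, 1991). The duality that makes our bounds meet is due to Lovász (1979) and Grötschel et al. (1988).

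## 2 SIDE INFORMATION AND QUERY GRAPHS

An *instance* consists of a centered target $Y$ with $\mathbb EY^2=1$ and sigma-fields $\mathcal F_1,\dots,\mathcal F_n$. Put $P_i=\mathbb E[\,\cdot\mid\mathcal F_i]$. We write $|\cdot|$ for the Euclidean norm and $\|z\|^2=\mathbb E|z|^2$. We use two classes of instances.

- An instance is *informed* if $P_iY=Y$ for every $i$. The sigma-fields are otherwise arbitrary.
- A *product* instance has finitely many independent primitives, and $\mathcal F_i$ is generated by those that expert $i$ owns. Some primitives are centered *signals* $X_\ell$, with variances $\nu_\ell$ and nonempty owner sets $T_\ell$, and $Y=\sum_\ell X_\ell$. The others are side information.

The additive model of Anonymous (2026) is the product class without side information. On a product instance the $P_i$ commute by Fubini's theorem. Hence
$$\Pi_T=\prod_{i\in T}P_i\prod_{i\notin T}(I-P_i),\qquad T\subseteq[n],$$
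are mutually orthogonal projections summing to $I$.

**Queries and errors.** An independent public seed fixes experts $i_1,i_2,\dots$, real coefficients, and a measurable decoder $g$. Given $\rho_i\in(0,1)$, the reports satisfy
$$H_t=a_tY+\sum_{u<t}b_{tu}R_u,\quad R_t=P_{i_t}H_t+e_t,\quad P_{i_t}e_t=e_t,\quad \|e_t\|^2\le\rho_{i_t}\|P_{i_t}H_t\|^2. \tag{1}$$
The adversary knows the protocol. It chooses the instance before the seed and all error functions after it. Risk is $\mathbb E(g(R)-Y)^2$, including the average over the seed.

**Query graphs.** Let $G$ be a simple graph on $[n]$. A $(G,N)$-protocol visits expert $i$ at most $N_i\ge0$ times, and has $b_{tu}=0$ unless $i_t$ and $i_u$ are equal or adjacent. The decoder may use every report. Define the signal-to-noise ratios
$$s_i=\rho_i^{-N_i}-1 .$$

**Lemma 1 (Blocks of visits).** *Visit expert $i$ consecutively $N_i$ times, each time with target $H$ minus the sum of the block's earlier reports. The sum of the block's reports is $P_iH+e$, where $P_ie=e$ and $\|e\|^2\le\|P_iH\|^2/(1+s_i)$.*

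*Proof.* After each visit, the running sum is $P_iH$ plus the latest error. The next ideal response is minus that error. Each visit therefore multiplies the bound on error energy by $\rho_i$. □

We call this sum the *block report* for $H$.

**Lemma 2 (Energy step).** *Let $x,q\in L^2$, $p=P_ix$, and $s>0$. If $P_ie=e$ and $\|e\|^2\le\|q+p\|^2/(1+s)$, then*
$$\|x-p-e\|^2=\|x\|^2-\|p\|^2+\|e\|^2\le\|x\|^2+\frac{\|q\|^2}{s}-\frac{\|q-sp\|^2}{s(1+s)} . \tag{2}$$

*Proof.* The variable $x-p$ is orthogonal to both $p$ and $e$, which gives the equality. For the inequality, expand both sides of the identity
$$\frac{\|q+p\|^2}{1+s}=\|p\|^2+\frac{\|q\|^2}{s}-\frac{\|q-sp\|^2}{s(1+s)}. \qquad\square$$

An expert asked to supply a new increment $q$ and to correct an old error $x$ thus adds energy at most $\|q\|^2/s$, however much of $x$ it sees.

**A two-expert calculation.** Take two informed experts with $\rho=1/2$ and one visit each. Averaging has risk $1/2$ when they make the same maximal error. The residual questions $H_1=Y$, $H_2=Y-R_1$ have risk $1/2$ when the first error is maximal, centered and private. Now ask $H_1=\frac23Y$ and $H_2=Y-R_1$. The first error has energy at most $2/9$. Lemma 2 with $x=-e_1$ and $q=Y/3$ bounds the risk of $R_1+R_2$ by $2/9+1/9=1/3$ on every informed instance.

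## 3 THE EXACT VALUE OF A QUERY GRAPH

Write $\bar\vartheta(G,s)$ for the weighted Lovász number of the complement of $G$. For $s\ge0$ it has two descriptions, both attained in a finite-dimensional Euclidean space (Grötschel et al., 1988, Section 9.3; Knuth, 1994):
$$\bar\vartheta(G,s)=\max\Big\{\sum_i s_i(d\cdot v_i)^2:\ |d|=|v_i|=1,\ v_i\cdot v_j=0\text{ for distinct nonadjacent }i,j\Big\}, \tag{3}$$
$$\bar\vartheta(G,s)=\min\Big\{|h|^2:\ |u_i|=1,\ (h\cdot u_i)^2\ge s_i,\ u_i\cdot u_j=0\text{ for adjacent }i,j\Big\}. \tag{4}$$
Semidefinite programming computes it to any prescribed accuracy.

**Theorem 3 (Lovász formula).** *For every graph, precisions and visit limits, the minimax risk of $(G,N)$-protocols over informed instances is*
$$\mathcal R(G)=\frac1{1+\bar\vartheta(G,s)} . \tag{5}$$
*A deterministic protocol with a linear decoder attains it, using one block per expert in any prescribed order. The lower bound holds on a single Gaussian instance, even when the protocol knows that instance.*

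Description (3) supplies the protocol and description (4) supplies the adversary. Experts with $s_i=0$ are never queried, so we omit them in both parts.

### 3.1 Releasing the target gradually

*Proof of the upper bound.* Number the experts in the prescribed order. Take a maximizer in (3) and set
$$c_i=d\cdot v_i,\qquad w_0=\frac1{1+\bar\vartheta(G,s)},\qquad w_i=s_ic_iw_0 .$$
Start from the random vector $z_0=w_0Yd$. Define
$$H_i=w_iY+v_i\cdot z_{i-1},\qquad z_i=z_{i-1}+(w_iY-R_i)v_i,\qquad \widehat Y=\sum_ic_iR_i, \tag{6}$$
where $R_i$ is the block report for $H_i$. For $j<i$, the coefficient of $R_j$ in $H_i$ is $-v_i\cdot v_j$. It vanishes on nonedges, so this is a $(G,N)$-protocol.

Put $x_i=v_i\cdot z_{i-1}$ and $p_i=P_ix_i$. Since the expert is informed, $R_i=w_iY+p_i+e_i$. Step $i$ replaces the $v_i$-coordinate $x_i$ of $z_{i-1}$ by $x_i-p_i-e_i$ and leaves the orthogonal coordinates unchanged. Lemmas 1 and 2, with $q=w_iY$, give
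$$\|z_i\|^2\le\|z_{i-1}\|^2+w_i^2/s_i .$$
Summing over $i$ yields
$$\|z_n\|^2\le w_0^2\Big(1+\sum_is_ic_i^2\Big)=w_0 .$$
Finally $w_0+\sum_ic_iw_i=1$, so $d\cdot z_n=Y-\widehat Y$. The risk is at most $w_0$. □

The proof does not require the projections to commute.

### 3.2 One noisy observation behind every report

*Proof of the lower bound.* Take a minimizer in (4). Let $Y\sim N(0,1)$, and let $W$ be an independent standard vector Brownian motion on $[0,1]$. Set
$$\Xi(\tau)=\tau Yh+W(\tau).$$
We will make every report a function of $\Xi$.

Put $\kappa_i=h\cdot u_i$, so that $\kappa_i^2\ge s_i$. For $0\le\sigma\le s_i$ define
$$W_i(\sigma)=\kappa_i\,u_i\cdot W(\sigma/\kappa_i^2),\qquad \Xi_i(\sigma)=\sigma Y+W_i(\sigma)=\kappa_i\,u_i\cdot\Xi(\sigma/\kappa_i^2).$$
Each $W_i$ is a standard Brownian motion. Expert $i$ observes $Y$ and $W_i$. If $k$ is adjacent to $i$, then $u_k\cdot u_i=0$, so $W_k$ is independent of $\mathcal F_i$.

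For $0\le j\le N_i$, put
$$\sigma_{ij}=\rho_i^{-j}-1,\qquad M_{ij}=\frac{\Xi_i(\sigma_{ij})}{1+\sigma_{ij}},\qquad V_{ij}=Y-M_{ij}=\frac{Y-W_i(\sigma_{ij})}{1+\sigma_{ij}} .$$
Then $M_{i0}=0$ and $\|V_{ij}\|^2=\rho_i^{\,j}$. Also $V_{ij}$ is orthogonal to $M_{i1},\dots,M_{ij}$, because $\mathbb E[(Y-W_i(\sigma_{ij}))\,\Xi_i(\sigma)]=\sigma-\sigma=0$ for $\sigma\le\sigma_{ij}$.

Fix any protocol and seed; visits may be interleaved. We choose errors inductively so that expert $i$'s $j$th report lies in $\operatorname{span}(M_{i1},\dots,M_{ij})$. Consider that visit. The projection $P_i$ sends each neighbor's earlier report to a multiple of $Y$ and fixes the expert's own reports. Hence
$$P_iH_t=\alpha V_{i,j-1}+M,\qquad M\in\operatorname{span}(M_{i1},\dots,M_{i,j-1}),$$
for some real $\alpha$. Choose the local error $e_t=-\alpha V_{ij}$. By orthogonality,
$$\|e_t\|^2=\alpha^2\rho_i^{\,j}\le\rho_i\big(\alpha^2\rho_i^{\,j-1}+\|M\|^2\big)=\rho_i\|P_iH_t\|^2 .$$
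The report is $M+\alpha(M_{ij}-M_{i,j-1})$, which completes the induction.

Now let $V=(Y-h\cdot W(1))/(1+|h|^2)$. This Gaussian variable is uncorrelated with every $\Xi(\tau)$, so it is independent of $\Xi$. The remainder $Y-V=h\cdot\Xi(1)/(1+|h|^2)$ is a function of $\Xi$. Every decoder therefore has risk at least $\|V\|^2=1/(1+|h|^2)$, which equals (5). □

### 3.3 The effective size of a crowd

**Precisions add.** On the complete graph, (3) is maximized by $v_i=d$, and
$$\mathcal R(K_n)=\frac1{1+\sum_is_i}. \tag{7}$$
This is the posterior variance of a standard Gaussian given independent observations with signal-to-noise ratios $s_i$. Here it holds against coordinated errors. The protocol sums the block reports for
$$H_i=\frac{1+s_1+\dots+s_i}{1+s_1+\dots+s_n}\,Y-\sum_{j<i}R_j .$$
It differs from residual querying only in the coefficient of $Y$.

**Other graphs.** If all $s_i$ equal $s$, the risk is $1/(1+s\,\bar\vartheta(G,\mathbf 1))$. The crowd is worth $\bar\vartheta(G,\mathbf 1)$ independent experts, so known values of the Lovász number give the following sizes.

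| Query graph | Effective number of experts |
|---|---|
| No edges, as for ordinary forecasts | $1$ |
| Path, or any bipartite graph with an edge | $2$ |
| Five-cycle (Lovász, 1979) | $\sqrt5$ |
| $D$ nonempty rounds, each asked about all earlier rounds | $D$ |
| Best triangle-free graph on $n$ vertices (Alon, 1994) | $\Theta(n^{1/3})$ |
| Complete graph | $n$ |

In particular, risk can tend to zero even when no three experts are mutually linked.

## 4 INDEPENDENT PRIMITIVES AND NONLINEAR QUESTIONS

The hard instance above has correlated side information. Let $\mathcal R_{\rm prod}(G)$ be the minimax risk over informed product instances. Define
$$\chi_f(G,s)=\min\Big\{\sum_Iy_I:\ y_I\ge0,\ \sum_{I\ni i}y_I\ge s_i\Big\},$$
where $I$ ranges over independent sets of $G$. A graph is *perfect* if every induced subgraph has equal clique and chromatic numbers.

**Theorem 4 (Independent primitives).** *Always*
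$$\frac1{1+\chi_f(G,s)}\le\mathcal R_{\rm prod}(G)\le\frac1{1+\bar\vartheta(G,s)} .$$
*The right inequality is an equality for all precisions and visit limits if and only if $G$ is perfect.*

*Proof idea.* A fractional coloring realizes the Gaussian lower bound with independent primitives. On an odd cycle or its complement, near-equality in (6) forces the noise in the first report to be shared within independent sets. Those sets are too small to span $d$. Appendix A gives the proof. □

In particular, (7) is exact for independent primitives. The dichotomy parallels the graph-theoretic separation of classical and quantum correlations (Cabello et al., 2014). Here the noncommuting projections are ordinary conditional expectations.

One might hope that nonlinear questions, such as different digits of $Y$ or reweighted labels, would make risk exponentially small in the crowd size. The next result rules this out over informed instances.

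**Theorem 5 (Nonlinear targets).** *Give every expert one visit and precision $\rho$, and put $s=1/\rho-1$. Allow each target to be any measurable function of $Y$ and the earlier reports of its neighbors. There is an informed instance on which every protocol, for some admissible errors, has risk at least*
$$\frac{1}{\mathrm e\,\big(1+4s\chi_f(G,\mathbf 1)/\rho\big)} .$$
*On perfect graphs, nonlinear targets thus improve (5) by a factor of at most $4\mathrm e/\rho$.*

*Proof idea.* Experts sometimes abstain by reporting zero. A rare hidden state makes all of them abstain together. An abstaining expert does not observe that state, so no question can concentrate its error budget there. Appendix B gives the proof. □

## 5 UNKNOWN OVERLAP AND QUERY BUDGETS

We now allow arbitrary ownership. Throughout this section, instances are product instances, the query graph is complete, and all experts have precision $\rho$. The list $(\nu_\ell,T_\ell)$ is the instance's *profile*.

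Residual summation gains nothing from overlap in the worst case. Give expert $i$ a private Gaussian side variable $U_i$, and let each of its errors be the largest admissible multiple of $U_i$. Its first visit replaces the newly seen signals by a private error with $\rho$ times their energy. Only its own later visits affect that error. With $K$ visits each, in any order, the risk is exactly $\rho^K$ for every profile.

**Lemma 6 (A lower bound for each profile).** *Fix a profile and a finite total budget. There is a Gaussian product instance with that profile on which every protocol, for some admissible errors, has risk conditional on the seed at least*
$$\sum_\ell\frac{\nu_\ell}{1+\sum_{i\in T_\ell}s_i}, \tag{8}$$
*where $s_i=\rho^{-N_i}-1$ and $N_i$ is the realized number of visits.*

*Proof.* Write $X_\ell=\sqrt{\nu_\ell}\,Y_\ell$ with independent standard Gaussians $Y_\ell$. For $i\in T_\ell$, take independent Brownian motions $W_{\ell i}$. Their increments between the times $\rho^{-j}-1$, up to the budget, are side information private to $i$. This instance does not depend on the seed.

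Apply the induction of Section 3.2 separately to each $Y_\ell$, with zero reports and errors for nonowners. Add the results with weights $\sqrt{\nu_\ell}$. The parts are independent and centered, so their energies add and (1) holds.

The transcript is a function of the paths $\sigma Y_\ell+W_{\ell i}(\sigma)$ for $\sigma\le s_i$. The variable
$$\frac{Y_\ell-\sum_{i\in T_\ell}W_{\ell i}(s_i)}{1+\sum_{i\in T_\ell}s_i}$$
is independent of these paths and differs from $Y_\ell$ by a function of them. Summing the weighted variances gives (8). □

**Theorem 7 (Adapting to unknown overlap).** *Allow $K\ge1$ visits per expert, and put $\Phi=\sum_\ell\nu_\ell/|T_\ell|$.*

*(a) For each profile, every protocol has worst-case risk at least $\rho^K\Phi$, even if it knows the profile.*

*(b) One protocol, depending only on $n$ and $K$, has risk at most $\dfrac{2}{\rho(1-\rho)}\,\rho^K\Phi$ on every product instance.*

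*(c) A second such protocol has risk at most*
$$2\big(1+\tfrac1{ks}\big)\big(1+\sqrt{s/k}\big)^2$$
*times the minimax risk for the known profile, where $k=\min_\ell|T_\ell|$ and $s=\rho^{-K}-1$. This factor tends to $2$ as $k\to\infty$.*

*Proof.* Part (a) follows from (8), because $1+|T_\ell|(\rho^{-K}-1)\le|T_\ell|\rho^{-K}$.

For the upper bounds, draw independent uniform times $\tau_i\in[0,1]$ and number the experts by increasing time. Give expert $i$ a block of $J$ visits with target $H_i=\tau_iY-A_{i-1}$, where $A_i$ is the sum of the first $i$ block reports. Write $r=\rho^{-J}-1$.

Let $A_i^0$ be the aggregate obtained with exact answers. Its coefficient on $X_\ell$ is the time of that signal's latest visited owner, or zero if there is none. Put $Q_i=A_i^0-A_{i-1}^0$ and $z_i=A_i^0-A_i$. Then
$$P_iH_i=Q_i+P_iz_{i-1},\qquad z_i=z_{i-1}-P_iz_{i-1}-e_i .$$
Lemma 2 gives $\|z_n\|^2\le\sum_i\|Q_i\|^2/r$.

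The $k_\ell=|T_\ell|$ owner times divide $[0,1]$ into $k_\ell+1$ gaps, each with second moment $2/((k_\ell+1)(k_\ell+2))$. The first $k_\ell$ gaps are the coefficients of $X_\ell$ in its owners' $Q_i$. The last is its coefficient in $Y-A_n^0$. Thus
$$\alpha:=\mathbb E\sum_i\|Q_i\|^2=\sum_\ell\frac{2k_\ell\nu_\ell}{(k_\ell+1)(k_\ell+2)},\qquad \beta:=\mathbb E\|Y-A_n^0\|^2=\sum_\ell\frac{2\nu_\ell}{(k_\ell+1)(k_\ell+2)} .$$
By Minkowski's inequality, $A_n$ has risk at most $(\sqrt{\alpha/r}+\sqrt\beta)^2$.

For (b), take $J=1$. Cauchy–Schwarz bounds this risk by $(1+1/r)(\alpha+\beta)\le2\Phi/(1-\rho)$. Follow with $K-1$ full residual sweeps. Each multiplies residual energy by at most $\rho$ (Lemma 9 in Appendix C).

For (c), take $J=K$. Since $\alpha\le2\Phi$ and $\beta\le2\Phi/k$, the risk is at most $(2\Phi/s)(1+\sqrt{s/k})^2$. The lower bound (8) is at least $(\Phi/s)/(1+1/(ks))$. □

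**A total budget.** Without visit limits, (7) favors spending the whole budget on one informed expert. Unknown ownership makes this unsafe, since that expert may miss a signal. Balancing the two effects gives a new rate.

**Theorem 8 (Root-exponential budget law).** *Fix $\delta\in(0,1)$ and $L\ge1$. Put $\lambda=\log\frac1\rho$, $\mu=\log\frac1{1-\delta}$, and $\Gamma=\sqrt{2\lambda\mu L}$. For all $n\ge n_0(L,\delta,\rho)$, the minimax risk $\mathcal R_L$ with at most $L$ reports, over product instances whose signals each have at least $\delta n$ owners, satisfies*
$$\frac{\Gamma}{2\mathrm e^2}\,\mathrm e^{-\Gamma}\le\mathcal R_L\le \mathrm e^{\lambda+\mu}\Big(1+\frac\Gamma\mu\Big)\mathrm e^{-\Gamma}.$$
*Hence $\mathcal R_L\asymp\sqrt L\,\exp(-\sqrt{2\lambda\mu L})$, with constants depending only on $\rho$ and $\delta$.*

*Proof idea.* Sample experts at random and give them linearly decreasing numbers of visits. For the converse, write (8) as a Laplace integral and apply Jensen's inequality on a logarithmic scale. Appendix C gives the proof. □

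## 6 CONCLUSION

Overlapping experts can deliver the gain from independent errors without having independent errors. Locality and relative precision suffice when the target is released gradually. For informed experts, a Lovász number gives the exact size of the gain on every query graph. For unknown ownership, the gain persists up to constants, whose optimal values remain open. These are guarantees for the response model (1); we do not claim that predictors trained on finite samples satisfy it.

## REFERENCES

Noga Alon. Explicit Ramsey graphs and orthonormal labelings. *Electronic Journal of Combinatorics*, 1:R12, 1994.

Anonymous. Learning to correct overlapping forecasts: Accuracy, queries, and local errors. Under review at ICLR 2027, 2026.

MohammadHossein Bateni, Zahra Hadizadeh, MohammadTaghi Hajiaghayi, Mahdi JafariRaviz, and Shayan Taherijam. Optimal rates for agentic networked information aggregation, 2026. arXiv:2609.05318.

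J. M. Bates and C. W. J. Granger. The combination of forecasts. *Operational Research Quarterly*, 20(4):451–468, 1969.

Adán Cabello, Simone Severini, and Andreas Winter. Graph-theoretic approach to quantum correlations. *Physical Review Letters*, 112:040401, 2014.

Maria Chudnovsky, Neil Robertson, Paul Seymour, and Robin Thomas. The strong perfect graph theorem. *Annals of Mathematics*, 164(1):51–229, 2006.

William Equitz and Thomas Cover. Successive refinement of information. *IEEE Transactions on Information Theory*, 37(2):269–275, 1991.

Rafael Frongillo, Mary Monroe, Eric Neyman, and Bo Waggoner. Robust forecast aggregation via additional queries, 2025. arXiv:2512.05271.

Yongxin Gao, X. Rong Li, and Enbin Song. Robust linear estimation fusion with allowable unknown cross-covariance. *IEEE Transactions on Systems, Man, and Cybernetics: Systems*, 46(9):1314–1325, 2016.

Martin Grötschel, László Lovász, and Alexander Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

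Svante Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 24(3):234–248, 2004.

Simon Julier and Jeffrey Uhlmann. A non-divergent estimation algorithm in the presence of unknown correlations. In *American Control Conference*, 1997.

Michael Kearns, Aaron Roth, and Emily Ryu. Networked information aggregation via machine learning. In *SODA*, 2026. arXiv:2507.09683.

Donald Knuth. The sandwich theorem. *Electronic Journal of Combinatorics*, 1:A1, 1994.

László Lovász. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25(1):1–7, 1979.

Sebastian Stich, Jean-Baptiste Cordonnier, and Martin Jaggi. Sparsified SGD with memory. In *NeurIPS*, 2018.

## A INDEPENDENT PRIMITIVES AND PERFECT GRAPHS

This appendix proves Theorem 4. We use three published facts.

- A perfect graph has $\chi_f(G,s)=\bar\vartheta(G,s)$ for all $s\ge0$ (Grötschel et al., 1988, Chapter 9).
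- An imperfect graph has an induced odd cycle $C_m$ with $m\ge5$, or an induced complement of one (Chudnovsky et al., 2006).
- For such $m$ and $\gamma=\cos(\pi/m)$, we have $\bar\vartheta(C_m,\mathbf 1)=1+1/\gamma$ and $\bar\vartheta(\overline{C_m},\mathbf 1)=m\gamma/(1+\gamma)$ (Lovász, 1979).

### A.1 The two bounds

The upper bound is Theorem 3. For the lower bound, take an optimal fractional coloring $y$ and index the coordinates of $W$ by independent sets. Put $h_I=\sqrt{y_I}$, and let $u_i$ be the unit vector proportional to $(h_I\mathbf 1\{i\in I\})_I$. Then
$$(h\cdot u_i)^2=\sum_{I\ni i}y_I\ge s_i,\qquad |h|^2=\chi_f(G,s).$$
Section 3.2 evaluates $W$ at finitely many times. Make the increments of coordinate $I$ on this grid primitives owned by $I$, and let everyone own $Y$. Expert $i$ knows the required values of $W_i$. A neighbor's process uses other coordinates and is independent of $\mathcal F_i$. The argument of Section 3.2 therefore applies and gives the lower bound. For perfect graphs the two bounds agree.

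### A.2 A strict gap on imperfect graphs

Choose an induced $C_m$ or $\overline{C_m}$. Set $N_i=1$ and $\rho_i=1/2$ on it, and $N_i=0$ elsewhere. We may discard the other vertices, so $s_i=1$ for every $i$.

**Optimal vectors.** For $C_m$ with adjacency matrix $A$, take vectors with Gram matrix $I+A/(2\gamma)$. This is positive semidefinite because the least eigenvalue of $A$ is $-2\gamma$. Take $d$ proportional to $\sum_iv_i$, which gives $c_i^2=(1+1/\gamma)/m$.

For $\overline{C_m}$, put $c^2=\gamma/(1+\gamma)$ and $\omega=\pi(m-1)/m$. Take Lovász's vectors
$$d=(1,0,0),\qquad v_j=\big(c,\ \sqrt{1-c^2}\cos j\omega,\ \sqrt{1-c^2}\sin j\omega\big).$$
Then $v_i\cdot v_j=(\gamma+\cos((i-j)\omega))/(1+\gamma)$, which vanishes exactly when $i-j\equiv\pm1\pmod m$.

Both choices attain (3), and both have $v_i\cdot v_j\ne0$ on every edge. Moreover, every independent set $S$ satisfies
$$\sum_{j\in S}c_j^2<1. \tag{9}$$
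For $\overline{C_m}$ the sum is at most $2\gamma/(1+\gamma)$. For $C_m$ it is at most $(m-1)(1+1/\gamma)/(2m)$, which is below one because $\gamma\ge1-\pi^2/(2m^2)>(m-1)/(m+1)$.

**The order.** List one vertex first, then its neighbors, and then its nonneighbors. In both graphs the nonneighbors induce a path; list them along it. Renumber the vertices in this order.

**A linear-algebra claim.** For $T\ni1$ and $x\in\mathbb R^T$, define
$$D_T(x)=\sum_{i\in T}\Big(\sum_{j\in T,\,j<i}(v_i\cdot v_j)x_j\Big)^2+\Big|\sum_{j\in T}x_j(v_j-c_jd)\Big|^2 .$$
We claim that $D_T(x)=0$ implies $x_1=0$. Suppose instead that the support $S$ of $x$ contains $1$.

The first sum shows that no member of $S$ has exactly one earlier neighbor in $S$. If $S$ contained a neighbor of $1$, the earliest one would violate this. So $S\setminus\{1\}$ lies in the path. There each vertex has at most one earlier neighbor in $S$, and hence none. Thus $S$ is independent and its vectors are orthonormal. The second term shows that the nonzero vector $\sum_{j\in S}x_jv_j$ is a multiple of $d$. Then $d$ lies in the span of these vectors and $\sum_{j\in S}c_j^2=1$, contradicting (9).

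A linear functional that vanishes on the kernel of a positive semidefinite form is dominated by that form. There are finitely many $T$, so one finite constant $C$ satisfies
$$x_1^2\le C\,D_T(x)\qquad\text{for all }T\ni1\text{ and all }x. \tag{10}$$

**The gap.** Run (6) on an informed product instance. Put $\xi_j=w_jY-R_j$, which is $\mathcal F_j$-measurable. Since $w_i=w_0c_i$,
$$p_i-w_iY=\sum_{j<i}(v_i\cdot v_j)P_i\xi_j,\qquad z^\perp:=z_n-(d\cdot z_n)d=\sum_j\xi_j(v_j-c_jd).$$
Also $\Pi_T\xi_j=0$ unless $j\in T$. Apply (10) pointwise with $x_j=\Pi_T\xi_j$, take expectations, and sum over $T\ni1$. This gives
$$\|\xi_1\|^2\le C\Big(\sum_i\|p_i-w_iY\|^2+\|z^\perp\|^2\Big). \tag{11}$$

The first ideal response is $2w_1Y$, so $\|e_1\|^2\le2w_1^2$. Keep the negative term of (2) at every step, and the unused error allowance at the first step. The upper-bound proof then gives
$$w_0-\|Y-\widehat Y\|^2\ge\tfrac12\sum_i\|p_i-w_iY\|^2+\|z^\perp\|^2+\big(2w_1^2-\|e_1\|^2\big).$$
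Suppose the left side tended to zero along some sequence of instances and errors. Then $\|e_1\|^2\to2w_1^2$, and (11) gives $\|\xi_1\|\to0$. But $\xi_1=-w_1Y-e_1$, so also $\|e_1\|^2\to w_1^2$. This is impossible because $w_1\ne0$. Hence $\mathcal R_{\rm prod}(G)<w_0$. □

## B A LOWER BOUND FOR NONLINEAR TARGETS

This appendix proves Theorem 5. Write $\chi=\chi_f(G,\mathbf 1)$. Choose weights $y_I$ of total $\chi$ with $\sum_{I\ni i}y_I=1$ for every $i$. Excess coverage of $i$ can always be removed by moving weight from $I$ to $I\setminus\{i\}$.

**The instance.** Put $\epsilon=1/(1+4s\chi/\rho)$. Let $\Lambda=1/\chi$ with probability $\epsilon$, and $\Lambda=\log(2/\rho)$ otherwise. Given $\Lambda$, activate each set $I$ independently with probability $1-\mathrm e^{-\Lambda y_I}$. Let $B_i$ indicate that some active set contains $i$. Then
$$q:=\Pr(B_i=1\mid\Lambda)=1-\mathrm e^{-\Lambda}.$$
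Let $Y$ be an independent uniform sign, and set $\mathcal F_i=\sigma(Y,B_i\Lambda)$. The space is finite, so every target is square-integrable. Expert $i$ reports $R_i=B_iP_iH_i$. Its error $e_i=-(1-B_i)P_iH_i$ is local.

**Admissibility.** Fix the seed. The target $H_i$ is a function of $Y$, $\Lambda$, and the indicators $B_j$ of neighbors. No independent set contains both $i$ and a neighbor. Hence $H_i$ and $B_i$ are independent given $(Y,\Lambda)$.

Put $\phi=\mathbb E[H_i\mid Y,\Lambda]$. On $\{B_i=1\}$ we have $P_iH_i=\phi$. On $\{B_i=0\}$ we have $P_iH_i=\mathbb E[(1-q)\phi\mid Y]/\mathbb E[1-q]$. Thus $\|R_i\|^2=\mathbb E[q\phi^2]$, and Cauchy–Schwarz gives
$$\|e_i\|^2=\frac{\mathbb E\big[\mathbb E[(1-q)\phi\mid Y]^2\big]}{\mathbb E[1-q]}\le\frac{\mathbb E[(1-q)^2/q]}{\mathbb E[1-q]}\,\|R_i\|^2 .$$

To bound this ratio, consider $(1-q)/s-(1-q)^2/q$. At $\Lambda=\log(2/\rho)$ it is at least $\rho/(4s)$, because $1-q=\rho/2$ and $(1-q)/q\le1/(2s)$. At $\Lambda=1/\chi$ it is at least $-1/(\mathrm e^{\Lambda}-1)\ge-\chi$. Its expectation is therefore at least $(1-\epsilon)\rho/(4s)-\epsilon\chi=0$. It follows that $s\|e_i\|^2\le\|R_i\|^2$. The report and error have disjoint supports, so
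$$\|P_iH_i\|^2=\|R_i\|^2+\|e_i\|^2\ge(1+s)\|e_i\|^2=\|e_i\|^2/\rho .$$

**Risk.** With probability at least $\epsilon/\mathrm e$, no set is active. This event is independent of $Y$, and all reports vanish on it. The decoder then outputs a constant and has conditional risk at least one. This proves the bound. For perfect graphs, compare it with $1/(1+s\chi)$. □

## C RESIDUAL SWEEPS AND THE BUDGET LAW

### C.1 A first-owner bound

The next lemma uses the backward-potential method of Anonymous (2026). We include a proof because our instances contain side information.

**Lemma 9.** *On a product instance, let $r_j=(I-P_j)r_{j-1}-e_j$ for $j=1,\dots,m$, where $P_je_j=e_j$ and $\|e_j\|^2\le\pi_j\|P_jr_{j-1}\|^2$ with $\pi_j\le1$. Then*
$$\|r_m\|^2\le\sum_T\omega_0(T)\|\Pi_Tr_0\|^2 .$$
*Here $\omega_j(T)=\pi_i$ for the first $i\in T\cap\{j+1,\dots,m\}$, and $\omega_j(T)=1$ if there is none. In particular, if $r_0$ is $Y$ minus a sum of reports, a full residual sweep multiplies its energy by at most $\rho$.*

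*Proof.* Put $\Psi_j=\sum_T\omega_j(T)\|\Pi_Tr_j\|^2$. Step $j$ leaves the terms with $j\notin T$ unchanged. After that step, the terms with $j\in T$ sum to at most $\|e_j\|^2$. Before it they sum to $\pi_j\|P_jr_{j-1}\|^2$. Hence $\|r_m\|^2=\Psi_m\le\Psi_0$. For the last assertion, $\Pi_\varnothing$ annihilates every signal and every report, and all nonempty $T$ have weight $\rho$. □

### C.2 The upper bound in Theorem 8

Choose a uniformly random ordered list of $m=\lfloor\Gamma/\mu\rfloor$ distinct experts. Give the $j$th a block of $N_j=\lfloor(\Gamma-\mu j)/\lambda\rfloor$ visits on the current residual, and sum all reports. The number of reports is at most
$$\frac1\lambda\int_0^{\Gamma/\mu}(\Gamma-\mu x)\,dx=L .$$
For any signal, the first $j$ listed experts all miss it with probability at most $\mathrm e^{-\mu j}$. Lemmas 1 and 9 bound the risk by
$$\sum_{j=1}^m\mathrm e^{-\mu(j-1)}\mathrm e^{-\lambda N_j}+\mathrm e^{-\mu m}\le(m+1)\,\mathrm e^{\lambda+\mu-\Gamma}.$$

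### C.3 The lower bound in Theorem 8

Take one signal for each owner set of size $\lceil\delta n\rceil$, with equal variances, and apply Lemma 6. Fix the seed. At most $L$ of the $s_i$ are nonzero, and $\sum_i\log(1+s_i)\le\lambda L$.

Let $T$ be a uniformly chosen owner set. For large $n$, every membership pattern of $T$ on at most $L$ experts has at least half its probability under independent Bernoulli$(\delta)$ variables $B_i$. The risk is therefore at least
$$\frac12\,\mathbb E\frac1{1+\sum_iB_is_i}=\frac12\int_0^\infty\mathrm e^{-u}\prod_i\big(1-\delta+\delta\mathrm e^{-us_i}\big)\,du .$$
Each factor is at least $\mathrm e^{-\mu}$. By convexity it is also at least $\mathrm e^{-\delta us_i}\ge\mathrm e^{-\mu us_i}$. Substitute $u=\mathrm e^{-y}$, keep only $1\le y\le1+\Gamma$, and use $\mathrm e^{-u}\ge1/\mathrm e$. The risk is at least
$$\frac1{2\mathrm e}\int_1^{1+\Gamma}\exp\Big(-y-\mu\sum_i\min\{1,s_i\mathrm e^{-y}\}\Big)dy .$$

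The integral $\int_1^\infty\min\{1,s\mathrm e^{-y}\}\,dy$ equals $s/\mathrm e$ for $s\le\mathrm e$ and $\log s$ for $s\ge\mathrm e$. In both cases it is at most $\log(1+s)$. Jensen's inequality on $[1,1+\Gamma]$ now bounds the risk below by
$$\frac\Gamma{2\mathrm e}\exp\Big(-1-\frac\Gamma2-\frac{\lambda\mu L}{\Gamma}\Big)=\frac{\Gamma}{2\mathrm e^2}\,\mathrm e^{-\Gamma}.$$
This holds for every seed on the same instance, so it also holds after averaging. □
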